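# Entropy Convergence of Maximum Entropy Approximations via Fractional Moments: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Novi Inverardi and Tagliani showed that, when a sequence of fractional moments characterizes a distribution on $[0,1]$ or $[0,\infty)$, the entropies of its maximum entropy (MaxEnt) approximations converge to the entropy of the distribution, whether finite or $-\infty$. In their setting, the exponents are increasing when the support is the half-line. This paper gives a short, self-contained proof in the same setting. Fatou's lemma, applied to an integrand containing a free real coefficient, yields one inequality that identifies both the limit density and the limit entropy. Apart from this lemma, the proof uses only $\ln s\le s-1$ and the completeness of $L^2$.

**Keywords:** maximum entropy; convergence in entropy; fractional moments; Fatou's lemma

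**MSC:** 62E17; 44A60; 94A17

## 1. Introduction

Finitely many moments rarely single out a probability distribution, and Jaynes' principle [1] selects, among the compatible densities, the one of largest entropy. It is natural to ask whether the excess of entropy left by this choice disappears as more moments are supplied.

Let $X$ take values in $\mathcal U=[0,1]$ or $\mathcal U=[0,\infty)$, with finite fractional moments

$$m_{\alpha_j}=\boldsymbol E(X^{\alpha_j}),\qquad j=0,1,2,\dots$$

Here $\alpha_0=0$, $m_{\alpha_0}=1$, and the other exponents are positive and distinct. On $[0,\infty)$ we assume $\alpha_1<\alpha_2<\cdots$, as in ([2], Section 3); the sequence may be bounded or unbounded. On $[0,1]$ no order is required. These conventions hold throughout, except in Corollary 2.

The entropy of a density $g$ is $h_g=-\int g\ln g$, where $0\ln0=0$ and all integrals are over $\mathcal U$ with respect to Lebesgue measure. We write $f$ for the density of $X$, and set $h_f=-\infty$ if $X$ has no density. The MaxEnt approximation of order $n$, when it exists, is the density

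$$f_n(x)=\exp\Big\{-\sum_{j=0}^n\lambda_jx^{\alpha_j}\Big\}\tag{1}$$

with moments $m_{\alpha_0},\dots,m_{\alpha_n}$. The main result of Novi Inverardi and Tagliani ([2], Theorem 6) states that $h_{f_n}\to h_f$ whenever the full moment sequence characterizes the distribution of $X$.

Our purpose is to prove this theorem by elementary means. Section 2 discusses earlier proofs and the ideas taken from them, and Section 3 recalls the one inequality we need. Section 4 contains the proof and two consequences.

## 2. The Role of Semicontinuity in Earlier Proofs

Since $h_{f_n}\ge h_f$, the difficulty is to bound the limit of the entropies from above. For bounded support, Borwein and Lewis [3] used the upper semicontinuity of entropy and the weak compactness of its level sets in $L^1$. Integer moments on unbounded supports were studied in [4,5].

The closest proof to ours is that of Gzyl ([6], Theorem 3.1), for fractional moments on $[0,1]$ and finite $h_f$. He uses the form (1) and Pinsker's inequality to show that $\{f_n\}$ is Cauchy in $L^1$, and identifies the limit by its moments. The upper semicontinuity needed to pass to the entropies is quoted as a separate result. On the half-line this route meets three obstacles: $f_n$ may not exist, $L^1$ convergence need not preserve moments, and entropy is not upper semicontinuous without control of the tails. The argument in [2], which addresses both supports and also $h_f=-\infty$, relies instead on Tchebycheff systems, the Markov–Krein theorem, derivatives of the Lagrange multipliers, an existence theory for $f_n$, and Lin's characterization theorems [7].

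We keep Gzyl's plan of constructing a limit and identifying it by its moments. The construction is the midpoint argument of Csiszár ([8], proof of Theorem 2.1) and Topsøe [9], which does not require maximizers to exist. Controlling entropy on an unbounded set through an integrable function $e^{-P}$ is also a standard device; see Ishwar and Moulin [10].

The simplification offered here is to leave one coefficient of $P$ free. A single inequality, (6) below, then does the work of both a semicontinuity theorem and a uniform integrability argument for the moments, on both supports at once. No result from the papers above is assumed.

## 3. A Reminder about Gibbs' Inequality

For $a\ge0$ and $b>0$,

$$a\ln a-a\ln b-a+b\ \ge\ (\sqrt a-\sqrt b)^2.\tag{2}$$

This is the classical pointwise comparison between the Kullback–Leibler and Hellinger distances. It is an equality for $a=0$. For $a>0$, the bound $\ln s\le s-1$ gives $a\ln(a/b)=-2a\ln\sqrt{b/a}\ge2a-2\sqrt{ab}$, which is (2).

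In particular, for every density $g$ and every real function $P$, the choice $a=g$, $b=e^{-P}$ gives

$$g\ln g+Pg+e^{-P}\ \ge\ g\ \ge\ 0.\tag{3}$$

Take $P=x^{\alpha_1}$. If $g$ has a finite moment of order $\alpha_1$, then (3) bounds $-g\ln g$ above by an integrable function. Hence $h_g$ is well defined in $[-\infty,\infty)$, and

$$h_g\le\int x^{\alpha_1}g+\int e^{-x^{\alpha_1}}<\infty.\tag{4}$$

## 4. MaxEnt Approximations and Their Limit

### 4.1. The Sequence of Maximal Entropies

For $n\ge1$, let $\mathcal C_n$ be the convex set of densities on $\mathcal U$ with moments $m_{\alpha_0},\dots,m_{\alpha_n}$, and put

$$H_n=\sup_{g\in\mathcal C_n}h_g,\qquad \sup\emptyset=-\infty.$$

The sets $\mathcal C_n$ decrease, and they contain $f$ if $X$ has a density. Together with (4), this gives

$$\infty>H_1\ge H_2\ge\dots\ge H:=\lim_{n\to\infty}H_n\ge h_f.\tag{5}$$

If $f_n$ exists, then $h_{f_n}=H_n$. Indeed, integrating the first inequality of (3) with $P=-\ln f_n$ gives $h_g\le\int Pg=\int Pf_n=h_{f_n}$ for all $g\in\mathcal C_n$.

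If $f_n$ does not exist, the symbol $h_{f_n}$ is defined in ([2], Section 4.1) as the entropy of $f_{n-1}$, which is identified there with the supremum over $\mathcal C_n$. Under either description, $h_{f_n}$ is one of $H_{n-1}$ and $H_n$. The assertion $h_{f_n}\to h_f$ therefore amounts to $H=h_f$, and existence questions play no further part.

### 4.2. Convergence in Entropy

**Theorem 1** (Main result; [2], Theorem 6). *Let $X$ and the exponents be as in Section 1, so that the exponents increase if $\mathcal U=[0,\infty)$. If the moments $\{m_{\alpha_j}\}_{j=0}^\infty$ characterize a unique distribution on $\mathcal U$, then*

$$\lim_{n\to\infty}H_n=h_f,$$

*that is, the MaxEnt approximations converge in entropy. The value $h_f$ may be finite or $-\infty$.*

**Proof.** By (5), it suffices to prove $H\le h_f$, so we may assume that $H$ is finite. Choose $g_n\in\mathcal C_n$ with finite entropies $h_{g_n}\to H$.

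1. *Construction of a limit.* For $k\ge n$, the density $u=(g_n+g_k)/2$ belongs to $\mathcal C_n$. Adding (2) for the pairs $(g_n,u)$ and $(g_k,u)$ gives

$$g_n\ln g_n+g_k\ln g_k-2u\ln u\ \ge\ (\sqrt{g_n}-\sqrt u)^2+(\sqrt{g_k}-\sqrt u)^2\ \ge\ \tfrac12(\sqrt{g_n}-\sqrt{g_k})^2,$$

where all terms vanish at points with $u=0$. Integrating and using $h_u\le H_n$, we obtain

$$\tfrac12\|\sqrt{g_n}-\sqrt{g_k}\|_2^2\le2H_n-h_{g_n}-h_{g_k}\longrightarrow0\qquad(k\ge n\to\infty).$$

Thus $\sqrt{g_n}$ converges in $L^2$ to $\sqrt g$ for some density $g$, and $g_n\to g$ almost everywhere along a subsequence.

2. *Moments and entropy of the limit.* By Fatou's lemma, $\int x^{\alpha_j}g\le m_{\alpha_j}$. Hence $h_g<\infty$ by (4), and the differences

$$d_j=\int x^{\alpha_j}g-m_{\alpha_j}$$

are finite. Fix $j\ge1$ and $t\in\mathbb R$, and put

$$P(x)=t\,x^{\alpha_j}+x^{\alpha_{j+1}}.$$

The function $e^{-P}$ is integrable: on $[0,1]$ because it is bounded, and on $[0,\infty)$ because $\alpha_{j+1}>\alpha_j$. By (3), the functions $g_n\ln g_n+Pg_n+e^{-P}$ are nonnegative, and $\int Pg_n=tm_{\alpha_j}+m_{\alpha_{j+1}}$ for $n>j$. Fatou's lemma along the subsequence gives

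$$-h_g+\int Pg+\int e^{-P}\ \le\ -H+tm_{\alpha_j}+m_{\alpha_{j+1}}+\int e^{-P},$$

that is,

$$H+t\,d_j+d_{j+1}\ \le\ h_g\qquad\text{for every }t\in\mathbb R.\tag{6}$$

An affine function of $t$ that is bounded above has slope zero. So $d_j=0$ for every $j\ge1$, and (6) becomes $H\le h_g$. The density $g$ has all the prescribed moments, so by hypothesis it is the density of $X$. Therefore $H\le h_f$. $\square$

The case $h_f=-\infty$ needs no separate treatment: the proof shows that a finite $H$ forces $X$ to have a density of finite entropy.

### 4.3. Further Consequences

The results of this subsection are not needed for Theorem 1. The first rests on the fact that uniqueness of the distribution was used only at the end of the proof. For integer moments, the indeterminate case is studied in [11].

**Corollary 1.** *In the setting of Section 1, without assuming uniqueness, $H$ is the supremum of the entropy over $\mathcal C_\infty=\bigcap_n\mathcal C_n$. If $H$ is finite, this supremum is attained at exactly one density $g$, and every sequence $g_n\in\mathcal C_n$ with $h_{g_n}\to H$ converges to $g$ in $L^1$.*

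**Proof.** The supremum is at most $H$, which settles the case $H=-\infty$. If $H$ is finite, steps 1 and 2 apply to any such sequence, after discarding finitely many terms. They give $g\in\mathcal C_\infty$ with $h_g\ge H$, and the Cauchy–Schwarz inequality gives

$$\|g_n-g\|_1\le2\|\sqrt{g_n}-\sqrt g\|_2\to0.$$

A sequence alternating between two maximizers must then converge, so the maximizer is unique. $\square$

The ordering of the exponents on the half-line can also be relaxed. Every increasing positive sequence has a divergent sum, and this weaker property is enough.

**Corollary 2.** *On $[0,\infty)$, the conclusion $H_n\to h_f$ of Theorem 1 remains true for distinct positive exponents in any order, provided that the moments are finite and characterize the distribution, and $\sum_j\alpha_j=\infty$.*

**Proof.** In step 2, replace $\alpha_{j+1}$ by any exponent larger than $\alpha_j$. This gives $d_j=0$ unless $\alpha_j$ is the largest exponent. Suppose that a largest exponent $\beta$ exists, and put

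$$D(z)=\int x^zg-\boldsymbol E(X^z),\qquad 0^z=0.$$

This function is bounded and continuous on $0<\operatorname{Re}z\le\beta$, analytic in the interior, and zero at every $\alpha_j<\beta$. It remains to show that $D(\beta)=0$.

If the exponents accumulate at $\beta$, this follows by continuity. Otherwise, $\sum_j\min(\alpha_j,\beta-\alpha_j)=\infty$. The map $w(z)=\tan\big(\frac{\pi z}{2\beta}-\frac\pi4\big)$ takes the open strip conformally onto the unit disc, and

$$1-|w(\alpha)|\ge\frac{\pi}{2\beta}\min(\alpha,\beta-\alpha),\qquad 0<\alpha<\beta.$$

A bounded analytic function on the disc whose zeros $w_j$ satisfy $\sum_j(1-|w_j|)=\infty$ vanishes identically ([12], Theorem 15.23). Hence $D\equiv0$.

In all cases every $d_j$ vanishes, and the proof ends as before. $\square$

No claim is made for summable exponent sequences on the half-line. They cannot be arranged increasingly, so they lie outside the setting of ([2], Section 3).

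## 5. Conclusions

Entropy convergence of MaxEnt approximations, with arbitrary distinct positive exponents on $[0,1]$ and increasing ones on $[0,\infty)$, has been reduced to two steps:

1. if the maximal entropies have a finite limit, nearly maximizing densities converge, by the midpoint argument;
2. their limit loses neither moments nor entropy, by (6).

When the moments characterize the distribution, this limit is its density. The proof requires no knowledge of the geometry of the moment space, the Lagrange multipliers, or the existence of the MaxEnt densities.
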